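# Adaptive Influence Maximization: If Asking Again Is Cheaper

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization with multiple activations (Adaptive-IMMA), a user may decline to be a seed and can be asked again. Guo and Wu use adaptive dr-submodularity to obtain a $(1-1/e)$-approximation under an expected knapsack constraint. They assume that a trial never costs less than an earlier trial on the same user. We ask what happens without this assumption. If later trials may cost as little as $\alpha$ times earlier ones, the approximation threshold of adaptive dr-submodular maximization is exactly $1-e^{-\alpha}$, so the general problem has no constant ratio. Adaptive-IMMA escapes this barrier. For arbitrary trial costs and trial-dependent acceptance probabilities of at least $\beta$, we give a policy with ratio $1-e^{-\beta}/(2-\beta)>1/2$. The same policy earns half the value of any policy that meets the budget only on average over the users' replies, and this factor is optimal. Sampling makes the policy polynomial-time at an arbitrarily small loss.

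## 1. Introduction

A company that promotes a product in a social network recruits a few users and relies on word of mouth to reach the others. Choosing these users is the influence maximization problem of Kempe et al. [2]. Guo and Wu [1] observed that a chosen user may say no. In their Adaptive-IMMA problem every invitation, or *trial*, is paid for. After a refusal, the company decides whether to ask again or to turn to someone else.

Their analysis requires the trials on each user to have nondecreasing costs. Often the opposite holds. Reaching a celebrity for the first time may take an agent and a tailored proposal, while a reminder is nearly free. Persuasion may also accumulate, so that the fifth request is more likely to succeed than the first. In both cases a poor trial is worth making for the trials that it unlocks. The adaptive greedy policy cannot see this, and its ratio can be arbitrarily close to zero (Section 7).

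Can a better policy restore a constant ratio? For deterministic dr-submodular functions it can: one treats "make the first $j$ trials on $u$" as a single item. We show that nothing of this kind works for adaptive dr-submodular functions. With discounts down to a factor $\alpha$, adaptive greedy achieves $1-e^{-\alpha}$, and beating this is NP-hard (Theorems 1 and 2).

For Adaptive-IMMA itself the answer is yes. We cut each user's trials into blocks and choose blocks greedily. The difficulty is the budget. A block has a random cost, while the constraint must hold in every realization, including the one in which everyone refuses. We therefore work on a block as long as the remaining budget covers the *expected* cost of finishing it. When it no longer does, we simulate the rest of the block and use the length of the simulation as a deadline.

This policy has ratio $1-e^{-\beta}/(2-\beta)$, and its guarantee tends to $1-1/e$ for large budgets (Theorem 3). On the instances of [1] it is the adaptive greedy policy and keeps the ratio $1-1/e$. It also shows that guarding the budget against every sequence of replies costs exactly a factor 2 in the worst case (Theorems 4 and 6).

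## 2. Related Work

**Adaptive influence maximization:** Golovin and Krause [3] introduced adaptive submodularity and proved the ratio $1-1/e$ under full-adoption feedback. Huang et al. [4] made their policy scalable with the reverse sampling of Borgs et al. [5]. The closest work is [1], whose model and budget constraint we keep.

**Dr-submodular maximization:** Soma and Yoshida [6] treated the non-adaptive monotone problem on the integer lattice. Our Theorem 1 is a routine extension of the analyses in [1, 3], and the matching hardness is the new part. Fujii and Kashima [7] noted that diminishing returns for single items need not extend to whole policies. Our reduction borrows the idea of a treasure with a hard-to-read map, which [3] used for functions that are not adaptive submodular. We place the treasure in the repeated trials, which preserves adaptive dr-submodularity.

**Indices and random costs:** Our block prices are a special case of the Gittins index [8] and the grade of Dumitriu et al. [9]. Gupta et al. [10] combine grades with greedy algorithms when costs are subtracted from the objective. For additive rewards and a hard budget, Ma [11] gives pseudo-polynomial algorithms with ratio $1/2-\varepsilon$ without preemption and $4/27$ with it. Yang et al. [12] and Parthasarathy [13] treat submodular objectives with random costs, but there an item cannot be abandoned and resumed. Our deadline adapts the random-path strategy that Gupta et al. [14] and Bradac et al. [15] use to bound adaptivity gaps. Comparison with an independent copy, and the geometric sums behind the factor 2, also appear there. Their strategy needs the optimal decision tree, whereas ours simulates one block.

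To our knowledge, no constant ratio was known for Adaptive-IMMA with arbitrary costs.

## 3. Problem Formulation

### 3.1 Influence Model and Trials

Let $G=(V,E)$ be a directed graph with $n$ users. In the independent cascade model, each edge is live independently with a given probability. Let $g$ be the graph of live edges, $\sigma_g(S)$ the number of users reachable from $S$ in $g$, and $\sigma_G(S)=\mathbb E[\sigma_g(S)]$.

Each user $u$ has an explicit list of $b(u)$ trials, which must be made in order. Trial $i$ costs $c_{u,i}>0$ whatever the reply, and is accepted with probability $\beta_{u,i}\in(0,1]$. We may assume that only a last trial has probability 1. Replies are independent of each other and of $g$. Let $J_u$ be the first trial that $u$ would accept, or $\infty$ if there is none. A realization $\phi$ consists of $g$ and all replies.

A policy uses a random source $\kappa$. At each step it stops, or makes the next trial on a user who has not accepted. When a user accepts, everyone reachable from her becomes active, and the states of all edges leaving active users are revealed. The value $f_{avg}(\pi)$ is the expected final number of active users.

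### 3.2 Problem Definition

As in [1], a policy is *feasible* if its total cost satisfies
$$\mathbb E_\kappa[c(\pi,\phi)]\le k\quad\text{for every realization }\phi. \tag{1}$$

**Problem 1.** Find a feasible policy of maximum value. We denote this value by $\mathrm{OPT}$.

The problem of [1] is the case $\beta_{u,i}=\beta_u$ and $c_{u,i}\le c_{u,i+1}$.

We also use a stronger benchmark. A policy is *weakly feasible* if, for every $g$, its cost is at most $k$ in expectation over both $\kappa$ and the replies. The best value of such a policy is $\mathrm{OPT}^+\ge\mathrm{OPT}$.

### 3.3 The General Problem

In the general framework, $\phi$ assigns an outcome to every trial, with arbitrary correlations. A vector $\boldsymbol x\le\boldsymbol b$ counts the trials made, a partial realization $\psi$ lists their outcomes, and the objective is $f(\boldsymbol x,\phi)\ge0$. Put
$$\Delta(u\mid\boldsymbol x,\psi)=\mathbb E[f(\boldsymbol x+\boldsymbol e_u,\phi)-f(\boldsymbol x,\phi)\mid\psi].$$
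The function $f$ is *adaptive monotone* if $\Delta\ge0$. It is *adaptive dr-submodular* if $\Delta(u\mid\boldsymbol x,\psi)\ge\Delta(u\mid\boldsymbol y,\psi')$ whenever $\boldsymbol x\le\boldsymbol y$ and $\psi\subseteq\psi'$. The constraint is again (1). For $\alpha\in(0,1]$, the costs are *$\alpha$-discounted* if $c_{u,j}\ge\alpha c_{u,i}$ for all $i<j$.

The adaptive greedy policy $\pi^g$ of [1] makes the available trial that maximizes $\Delta/c$. If its cost $c$ exceeds the remaining budget $B$, the policy makes it with probability $B/c$ and stops.

## 4. The Properties

### 4.1 Limits of Adaptive Dr-submodularity

**Theorem 1.** *If $f$ is adaptive monotone and adaptive dr-submodular and the costs are $\alpha$-discounted, then $f_{avg}(\pi^g)\ge(1-e^{-\alpha})\mathrm{OPT}$.*

*Proof.* Run $\pi^g$ without a budget, and let each trial occupy a time interval as long as its cost. Let $(\boldsymbol x_t,\psi_t)$ describe the trials completed by time $t$. Let $\mu_t$ be the ratio $\Delta/c$ of the trial in progress, or 0 if none is left. Put
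$$W(t)=\mathbb E f(\boldsymbol 0,\phi)+\int_0^t\mathbb E[\mu_s]\,ds.$$
Whether a trial ends by time $t$ is known before its outcome. Hence $W(t)\ge\mathbb E f(\boldsymbol x_t,\phi)$ and $W(k)=f_{avg}(\pi^g)$.

Let $\boldsymbol x^*$ be the vector of an optimal policy on the same $\phi$. Adding the greedy trials to $\boldsymbol x^*$ one at a time shows, by adaptive monotonicity, that $\mathrm{OPT}\le\mathbb E f(\boldsymbol x^*\vee\boldsymbol x_t,\phi)$.

Now add the optimal policy's trials to $\boldsymbol x_t$ one at a time. Trial $j>\boldsymbol x_t(u)$ on $u$ has conditional gain at most
$$\Delta(u\mid\boldsymbol x_t,\psi_t)\le\mu_t\,c_{u,\boldsymbol x_t(u)+1}\le\mu_t\,c_{u,j}/\alpha.$$
Since (1) holds for every $\phi$, we get $\mathrm{OPT}\le W(t)+(k/\alpha)W'(t)$ for almost all $t$. Integrating over $[0,k]$ proves the claim. ∎

**Theorem 2.** *Fix a rational $\alpha\in(0,1]$ and $\varepsilon>0$. For instances satisfying the hypotheses of Theorem 1, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1-e^{-\alpha}+\varepsilon$. This holds even if every $f(\cdot,\phi)$ is monotone and dr-submodular, and one can evaluate $f$ and $\Delta$ and sample $\phi$ in polynomial time.*

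*Proof.* For every constant $N$, it is NP-hard to distinguish set systems that have a cover by $m$ sets from those in which every cover needs more than $Nm$ sets [16]. Take a large constant integer $q$, and put $N=q^2$ and $k=2+\alpha q$.

*Construction.* Each element $a$ of the set system gets an independent uniform share $r_a\in\mathbb Z_N$. Let $z=\sum_a r_a \bmod N$. There are two kinds of users.

- Each set gives a *scout*. It has one trial, of cost $1/m$, which reveals the shares of its elements.
- Each $v\in\mathbb Z_N$ gives a *target*. It has $q$ trials, of costs $1,\alpha,\dots,\alpha$, and each reveals whether $v=z$.

With $s$ the number of targets other than $z$ that have been tried, define
$$f(\boldsymbol x,\phi)=1-\Big(1-\frac{\boldsymbol x(z)}q\Big)\Big(1-\frac1q\Big)^{s}.$$

*Properties.* For fixed $z$, the function $1-f$ is a product of nonnegative, nonincreasing, convex functions of distinct coordinates. Thus $f(\cdot,\phi)$ is monotone and dr-submodular.

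Moreover, every marginal gain is determined by $(\boldsymbol x,\psi)$. If $z$ has been tried, then $\psi$ identifies it. Otherwise each untried target has gain $q^{-1}(1-1/q)^s$, whether or not it is $z$, and all other gains are 0. Given $\psi\subseteq\psi'$, we can therefore evaluate both values of $\Delta$ at one realization consistent with $\psi'$. This proves both adaptive properties.

*A small cover exists.* Try its scouts, compute $z$, and make all $q$ trials on $z$. This costs at most $k$ and has value 1.

*No small cover exists.* Consider a feasible policy. Covering all elements with scouts costs more than $N$, so it happens with probability at most $k/N$. Trying at least $N/2$ targets happens with probability at most $2k/N$.

Until one of these events occurs or $z$ is found, $z$ is conditionally uniform on the untried targets. So each new target is $z$ with probability at most $2/N$. At most $k$ targets are tried in expectation. Altogether, $z$ is tried with probability at most $5k/N$. Since $\mathbb E[s]\le k$, Jensen's inequality bounds the value by
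$$1-(1-1/q)^k+5k/q^2,$$
which tends to $1-e^{-\alpha}$ as $q\to\infty$. ∎

The value of an efficient policy on these instances can be estimated by simulation. So no polynomial-time policy has a constant ratio above $1-e^{-\alpha}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.2 Properties of the Adaptive-IMMA

We return to Problem 1. Fix a user. Let $F_t=\Pr[J_u\le t]$, and let $K_t$ be the expected cost of making $\min\{J_u,t\}$ trials on her.

**Definition 1 (Blocks).** Start with $s=0$. Let $t>s$ be the smallest minimizer of $(K_t-K_s)/(F_t-F_s)$. Trials $s+1,\dots,t$ form a *block*, and the minimum is its *price* $h$. Repeat with $s=t$.

By minimality, a block that starts after trial $s$ satisfies
$$K_{t}-K_s\ge h\,(F_{t}-F_s)\quad\text{for all }t\ge s, \tag{2}$$
and the prices of successive blocks are nondecreasing. If $c_{u,i}/\beta_{u,i}$ is nondecreasing in $i$, every block is a single trial.

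From now on, $\beta$ is the least acceptance probability in any block of two or more trials. If there is no such block, $\beta=1$.

Inside a block we number the trials $1,\dots,\ell$, with costs $c_i$ and probabilities $p_i$. After $i$ refusals in the block, let $P_i$ be the probability of acceptance in the rest of it, and $d_i$ the expected cost of that rest. Then $P_\ell=d_\ell=0$ and
$$P_{i-1}=p_i+(1-p_i)P_i,\qquad d_{i-1}=c_i+(1-p_i)d_i.$$
The *credit* $\delta_i=hP_i-d_i$ measures what the refused trials have bought.

**Lemma 1.** *We have $\delta_0=\delta_\ell=0$, $0\le\delta_i\le h$, and*
$$\delta_{i-1}+c_i=\delta_i+p_i(h-\delta_i). \tag{3}$$

*Proof.* The whole block has ratio $d_0/P_0=h$, and each prefix has ratio at least $h$ by (2). So each nonempty suffix has ratio $d_i/P_i\le h$. Identity (3) follows from the two recursions. ∎

**Lemma 2.** *Fix a policy, its random source, $g$, and the replies of all users except $u$. There is a cap $t$ such that the policy makes exactly $\min\{J_u,t\}$ trials on $u$.*

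*Proof.* Let $t$ be the number of trials made on $u$ if she keeps refusing. The actual run agrees with that run until she accepts. ∎

Let $\psi$ be a history of some policy, including its coin flips, and let $Z$ be its active set. For $u\notin Z$, put $w_u=\sigma_{G-Z}(\{u\})$. These weights never increase along a run.

Run a second policy $\pi^*$ on the same $g$, with independent coins, and with either the same replies or an independent copy of them. Let $S^*$ be the set of users who accept its trials. Define the *residual*
$$R=\mathbb E[\sigma_g(S^*)\mid\psi]-|Z|.$$

**Lemma 3.** $R\le\sum_{u\notin Z}w_u\Pr[u\in S^*\mid\psi]$.

*Proof.* Condition on $\psi$, all replies and all coins, and follow $\pi^*$. Suppose $u$ accepts when $\pi^*$ has activated the set $Z^*$. Only edges leaving users of $Z\cup Z^*$ have been revealed, and no live edge leaves this set. So the expected number of new active users outside $Z$ is 0 if $u\in Z\cup Z^*$. Otherwise it is $\sigma_{G-(Z\cup Z^*)}(\{u\})\le w_u$. Sum over the acceptances. ∎

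## 5. Algorithm and Theoretical Analysis

### 5.1 Block Greedy Policy

A *candidate* is an inactive user with an unused block. Let $h_u$ be the price of her next block. Let $\mu$ be the maximum of $w_u/h_u$ over the candidates, or 0 if there are none. During a block, $\mu$ keeps the value it had when the block was selected. The parameter $\rho\in(0,1]$ allows for estimation error.

> **Algorithm 1: BlockGreedy**, the policy $\pi^b$.
>
> Set $B:=k$. While a candidate exists:
>
> 1. Select a candidate $u$ with $w_u/h_u\ge\rho\mu$, and take her next block.
> 2. For $i=1,\dots,\ell$:
>    - If $B<d_{i-1}$, run Close$(i)$ and stop the policy.
>    - Make trial $i$ and set $B:=B-c_i$.
>    - If $u$ accepts, observe the cascade and leave the block.
>
> **Close$(i)$.** With probability $1-B/d_{i-1}$, do nothing. Otherwise simulate replies to trials $i,\dots,\ell$ with fresh coins. Let $\tau$ be the first simulated acceptance, or $\ell$ if there is none. Make the real trials $i,\dots,\tau$, stopping early if $u$ accepts.

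The policy is feasible. Since $c_i\le d_{i-1}$, the remaining budget is never negative. The cost of Close$(i)$ is at most $c_i+\dots+c_\tau$ when it acts, and this sum has mean $d_{i-1}$ regardless of $\phi$. So closing costs at most $B$ in expectation, in every realization.

If all blocks are single trials and $\rho=1$, then $\pi^b$ is the adaptive greedy policy.

### 5.2 Theoretical Analysis

We first bound the residual, once for each benchmark.

**Lemma 4.** *Let $\pi^*$ be feasible and receive the same replies as $\pi^b$. Then $R\le k\mu$ between blocks, and also after each refusal that precedes closing.*

*Proof.* Given $\psi$, the graph $g$ and the replies of different users are still independent. Let $u$ be inactive. Suppose she has refused $s'$ trials, of which $s\le s'$ came before the block in progress. Condition as in Lemma 2, and let $t$ be her cap.

If $t\le s'$, then $u\notin S^*$. Otherwise, let $C_u$ be the amount that $\pi^*$ spends on her. Raising $J_u$ can only prevent acceptance and increase $C_u$, so
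$$\Pr[J_u\le t\mid J_u>s']\le\frac{F_t-F_s}{1-F_s},\qquad
\mathbb E[C_u\mid J_u>s']\ge\mathbb E[C_u\mid J_u>s]\ge\frac{K_t-K_s}{1-F_s}.$$
By (2) and $w_u\le\mu h_u$, we obtain $w_u\Pr[u\in S^*\mid\psi]\le\mu\,\mathbb E[C_u\mid\psi]$. Constraint (1) gives $\sum_u\mathbb E[C_u\mid\psi]\le k$. Now apply Lemma 3. ∎

**Lemma 5.** *Let $\pi^*$ be weakly feasible and receive independent replies. Let $D_j$ be the amount that $\pi^b$ has paid in its $j$-th block, and $\mu_j$ the value of $\mu$ for that block. At the moments listed in Lemma 4,*
$$\Phi:=R-\sum_j\mu_jD_j\le\mu B.$$

*Proof.* Inside a block, a refusal leaves $R$ unchanged and lowers both sides by $\mu c_i$. So it suffices to consider a moment between blocks. Weights do not increase and prices do not decrease, so $\mu_j\ge\mu$ for all $j$.

Let $u$ be inactive, with cap $t$ under $\pi^*$. She then accepts with probability $F_t$, at expected cost $K_t$. Split trials $1,\dots,t$ along her blocks. By (2), the part in a block of price $h$ contributes at most $(w_u/h-\mu)K'$ to $w_uF_t-\mu K_t$, where $K'$ is its contribution to $K_t$.

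If $\pi^b$ has not used this block, the contribution is at most 0. If it was the $j$-th block of $\pi^b$, then $w_u/h\le\mu_j$. Also $K'\le D_j$, because $u$ refused every trial in it. The contribution is then at most $(\mu_j-\mu)D_j$.

Given $\psi$, the expected cost of $\pi^*$ is at most $k$, since its replies and coins are independent of $(g,\psi)$. Lemma 3 now gives $R\le\mu k+\sum_j(\mu_j-\mu)D_j$. Substitute $k=B+\sum_jD_j$. ∎

Next we bound what closing achieves.

**Lemma 6.** *Let $0\le\eta\le1/(2-\beta)$.*

*(a) If a block is selected with $B<d_0$, the probability $A$ that its user accepts satisfies $hA\ge\eta B$.*

*(b) Suppose that before trial $i$ we have $B\ge d_{i-1}$ but $B':=B-c_i<d_i$. Put $P=P_{i-1}$, $H=hP$ and $y=B-d_{i-1}$. Then*
$$H+y=B+\delta_{i-1},\qquad 0\le y\le p_iB',\qquad B'\le H,$$
*and the probability $A$ of acceptance at trial $i$ or during closing satisfies*
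$$hA\ge\eta H(2-P)+(1-\eta)y.$$

*Proof.* For a single-trial block, (a) holds because $hA=B$, and (b) cannot occur. So let $\ell\ge2$. Then $\epsilon_j:=1-\eta(2-p_j)\ge0$ for all $j$.

Let $a_j$ be the acceptance probability under a deadline simulated after $j$ refusals. The process passes a trial only if the real and the simulated user both refuse. Hence $a_\ell=0$ and $a_{j-1}=p_j+(1-p_j)^2a_j$. We also have
$$P_{j-1}(2-P_{j-1})=p_j(2-p_j)+(1-p_j)^2P_j(2-P_j).$$
Backward induction gives
$$a_{j-1}\ge\eta P_{j-1}(2-P_{j-1})+p_j\epsilon_j. \tag{4}$$
In particular $ha_j\ge\eta hP_j\ge\eta d_j$. This proves (a), where $A=a_0B/d_0$.

In (b), the identity is the definition of $\delta_{i-1}$. Since $B'=(1-p_i)d_i+y$ and $B'<d_i\le hP_i\le H$, we get $y\le p_iB'\le p_ih$. Finally,
$$A=p_i+(1-p_i)\frac{B'}{d_i}a_i=a_{i-1}+(1-p_i)\frac{a_i}{d_i}\,y.$$
By (4), $hA\ge\eta H(2-P)+y\epsilon_i+(1-p_i)\eta y$. The last two terms add up to $(1-\eta)y$. ∎

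**Theorem 3.** *For arbitrary costs and acceptance probabilities,*
$$f_{avg}(\pi^b)\ge\rho\Big(1-\frac{e^{-\beta}}{2-\beta}\Big)\mathrm{OPT}.$$
*If every block of two or more trials has total cost at most $\theta k$, where $\theta\le1$, then also $f_{avg}(\pi^b)\ge\rho(1-e^{-1+\theta})\mathrm{OPT}$.*

The first ratio increases from $1/2$ to $1-1/e$ as $\beta$ goes from 0 to 1.

*Proof.* Scale the costs so that $k=1$. Let $\pi^*$ be optimal and receive the same replies, so that $R\le\mu$ by Lemma 4. Put $\eta=1/(2-\beta)$ and
$$\gamma(x)=\begin{cases}\eta x,&0\le x\le1-\beta,\\ 1-\eta e^{1-\beta-x},&x\ge1-\beta.\end{cases}$$
Then $\gamma'=\min\{\eta,1-\gamma\}$. So $\gamma$ is increasing and concave, $\gamma(x)\le\eta x$, and
$$\gamma(x+t)\le\gamma(x)+t(1-\gamma(x))\quad\text{for }t\ge0. \tag{5}$$

Let $U$ be the expected number of users that $\pi^b$ will still activate. We prove that between blocks
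$$U/\rho\ge\gamma(B)R. \tag{6}$$
At the start, this is the first claim. Along with (6), we prove that after $i$ refusals in a block, provided $B\ge d_i$,
$$U_i/\rho\ge\mu\gamma(B+\delta_i)-\gamma(B)(\mu-R_i). \tag{7}$$
Subscripts denote values after $i$ refusals. For $i=0$ and $i=\ell$, inequality (7) is the same as (6). We use induction on the number of unused trials.

If no candidate exists, then $R\le0$ and (6) holds. Otherwise the selected user has weight $w\in[\rho\mu h,\mu h]$. If $B<d_0$, Lemma 6(a) gives $U/\rho\ge\mu\eta B\ge\gamma(B)R$.

It remains to prove (7) just before trial $i$, when $B\ge d_{i-1}$. Write $p=p_i$ and $B'=B-c_i$. Let $U^+$ and $R^+$ be the expected values of $U$ and $R$ after an acceptance and its cascade. Then
$$U_{i-1}=p(w+U^+)+(1-p)U_i,\qquad R_{i-1}=p(w+R^+)+(1-p)R_i. \tag{8}$$
By induction, $U^+\ge\rho\gamma(B')R^+$.

*Case 1: $B'\ge d_i$.* Let $\Gamma=\gamma(B'+\delta_i)-\gamma(B')$. Applying (7) to $U_i$ and using (8), we get
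$$U_{i-1}/\rho\ge\gamma(B')R_{i-1}+\mu\big[ph(1-\gamma(B'))+(1-p)\Gamma\big].$$
By (5), $\Gamma\le\delta_i(1-\gamma(B'))$. So the bracket is at least
$$\Gamma+p(h-\delta_i)(1-\gamma(B'))\ge\gamma\big(B'+\delta_i+p(h-\delta_i)\big)-\gamma(B')=\gamma(B+\delta_{i-1})-\gamma(B'),$$
where we used (5) again and then (3). Thus
$$U_{i-1}/\rho\ge\mu\gamma(B+\delta_{i-1})-\gamma(B')(\mu-R_{i-1}).$$
This implies (7), because $\gamma(B')\le\gamma(B)$ and $R_{i-1}\le\mu$.

*Case 2: $B'<d_i$.* We use the notation of Lemma 6(b), so that $U_{i-1}=wA+pU^+$. From (8) and $R_i\le\mu$,
$$pR^+\ge p\mu(1-h)-(\mu-R_{i-1}).$$
Since also $U^+\ge0$, it follows that
$$U_{i-1}/\rho\ge\mu\big[hA+p\max\{1-h,0\}\gamma(B')\big]-\gamma(B)(\mu-R_{i-1}).$$
We must show that the bracket is at least $\gamma(H+y)$.

Let $\nu=\gamma(H)/H\le\eta$. Concavity and $B'\le H$ give $p\gamma(B')\ge\nu pB'\ge\nu y$. Also $\max\{1-h,0\}\ge P(1-h)=P-H$. By Lemma 6(b), the bracket is at least
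$$\eta H(2-P)+(1-\eta)y+\nu y(P-H).$$
By (5), $\gamma(H+y)\le\nu H+y(1-\nu H)$. The first expression minus the second equals
$$(\eta-\nu)(H-y)+(1-P)(\eta H-\nu y).$$
This is nonnegative because $\nu\le\eta$ and $y\le H$. The first claim follows.

For the second claim, repeat the induction with $\gamma(x)=1-e^{-\max\{x-\theta,0\}}$. This function is nondecreasing, lies in $[0,1]$ and satisfies (5), which is all that Case 1 uses. Closing a single-trial block gives $hA=B\ge\gamma(B)$. Closing a longer block on entry has $B<d_0\le\theta$, so $\gamma(B)=0$.

In Case 2, identity (3) gives $\delta_{i-1}\le c_1+\dots+c_{i-1}$. Hence $B+\delta_{i-1}<c_1+\dots+c_i+d_i\le\theta$, and the right side of (7) is 0. ∎

**Theorem 4.** *For arbitrary costs and acceptance probabilities, $f_{avg}(\pi^b)\ge\frac\rho2\,\mathrm{OPT}^+$.*

*Proof.* Let $\pi^*$ attain $\mathrm{OPT}^+$ and receive independent replies. By Lemma 5, $\Phi\le\mu B$. We prove, by the same induction as before, that $U\ge\frac\rho2\Phi$ between blocks and that
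$$U_i\ge\tfrac\rho2(\Phi_i+\mu\delta_i)$$
after $i$ refusals with $B\ge d_i$. This suffices, since initially $\Phi=\mathrm{OPT}^+$.

If no candidate exists, then $\Phi\le0$. If $B<d_0$, Lemma 6(a) with $\eta=1/2$ gives $U\ge\frac\rho2\mu B\ge\frac\rho2\Phi$.

Now consider trial $i$ with $B\ge d_{i-1}$. A refusal lowers $\Phi$ by $\mu c_i$. An acceptance lowers it by $\mu c_i+w$ in expectation. If $B-c_i\ge d_i$, induction and $\rho\mu h\le w\le\mu h$ give
$$\begin{aligned}
U_{i-1}&\ge p_iw+\tfrac\rho2\big(\Phi_{i-1}-\mu c_i-p_iw+(1-p_i)\mu\delta_i\big)\\
&\ge\tfrac\rho2\big(\Phi_{i-1}+\mu\,[\,p_ih+(1-p_i)\delta_i-c_i\,]\big).
\end{aligned}$$
The last bracket equals $\delta_{i-1}$ by (3). If $B-c_i<d_i$, Lemma 6(b) with $\eta=1/2$ gives
$$U_{i-1}\ge\rho\mu hA\ge\tfrac\rho2\mu(H+y)=\tfrac\rho2\mu(B+\delta_{i-1})\ge\tfrac\rho2(\Phi_{i-1}+\mu\delta_{i-1}).\qquad∎$$

## 6. Solution Framework by Sampling

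The blocks and the closing rule do not depend on the graph, so only the weights need to be estimated. A reverse reachable set of $G-Z$ consists of the users who reach a uniformly random root in a fresh sample of live edges. It contains $u$ with probability $w_u/(n-|Z|)\ge1/n$ [5].

Let $T=\sum_ub(u)$ and $\lambda=\max_u\beta_{u,1}\min\{1,k/c_{u,1}\}$. A single randomized trial shows that $\lambda\le\mathrm{OPT}$.

**Theorem 5.** *For $\varepsilon\in(0,1/2)$, a feasible policy achieves $(1-2\varepsilon)\big(1-\frac{e^{-\beta}}{2-\beta}\big)\mathrm{OPT}$ and $\frac{1-2\varepsilon}2\mathrm{OPT}^+$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Put $\xi=\varepsilon\lambda/(2nT)$. Before each selection, draw $\lceil12n\varepsilon^{-2}\ln(2n/\xi)\rceil$ reverse reachable sets, and select the candidate with the best estimated ratio. This takes polynomial time, and feasibility does not depend on which candidate is selected.

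By Chernoff's bound, all estimated weights are within a factor $1\pm\varepsilon/2$ with probability at least $1-\xi$. In that case the selection is valid for $\rho=1-\varepsilon$.

Couple this policy with one that replaces each invalid selection by an exact maximizer. Theorems 3 and 4 apply to the latter. The two policies differ with probability at most $T\xi$, so their values differ by at most $nT\xi\le\varepsilon\,\mathrm{OPT}/2$. Both ratios are at least $1/2$, so the claims follow. ∎

## 7. Examples

We give two exact instances in place of experiments.

**Adaptive greedy fails.** Take two isolated users with $b\ge4$ trials each, all accepted with probability $\beta$, and let $k=2$. The first user costs 1 for her first trial and $1/b$ for each later one. The second costs $1/2$ per trial. With probability at least $1-4\beta$, the policy $\pi^g$ spends everything on the second user and gains nothing. Its value is therefore at most $8\beta$, while $\mathrm{OPT}\ge1-(1-\beta)^b$.

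**The factor in Theorem 4 is optimal.** This holds regardless of running time.

**Theorem 6.** *The infimum of $\mathrm{OPT}/\mathrm{OPT}^+$ over all instances is $1/2$. It is approached with one user and a constant acceptance probability.*

*Proof.* Theorem 4 gives the lower bound. For the upper bound, let trial $i\le b$ have probability $\beta<1$ and cost $(1-\beta)^{i-1}$, and put $k=1/(\beta(2-\beta))$.

Asking until acceptance has expected cost $\sum_{i\le b}(1-\beta)^{2(i-1)}\le k$. So $\mathrm{OPT}^+=1-(1-\beta)^b$.

A feasible policy is a random cap $t$. Constraint (1), applied when all replies are refusals, gives $\mathbb E[c_1+\dots+c_t]\le k$. Since $F_t=\beta(c_1+\dots+c_t)$, the value is at most $\beta k=1/(2-\beta)$. Let $b\to\infty$ and then $\beta\to0$. ∎

## 8. Conclusion

Nondecreasing costs are essential to adaptive dr-submodular maximization: discounts by a factor $\alpha$ move its threshold to exactly $1-e^{-\alpha}$. Adaptive-IMMA does not need them, because a refusal says nothing about other users or about the network. Block greedy has ratio above $1/2$ for every list of costs and acceptance probabilities. Against policies that average their budget over the replies, its ratio $1/2$ is best possible.

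We do not claim that $1-e^{-\beta}/(2-\beta)$ is the best ratio against $\mathrm{OPT}$. Whether $1-1/e$ is attainable when one block can consume much of the budget remains open.
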